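# Estimating Multiway Join Sizes Without a Shared Hash Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A join signature is a short summary of one relation from which the sizes of its joins with other relations can be estimated. Alon, Gibbons, Matias, and Szegedy showed that *tug-of-war* signatures can be far smaller than random samples. Their scheme requires all relations to use the same random hash functions. This paper asks whether anything improves on sampling when each relation has only its own coins. We consider equality joins of a fixed number $k$ of relations on a common attribute, with at most $n$ tuples each, a domain of at least $2kn$ values, and relative error $\epsilon$ below a constant depending on $k$.

For duplicate-free relations and a sanity bound $B\le n$, we show that every such scheme needs $\Omega(n/(1+\epsilon^2B)^{1/k})$ bits. Independent samples of that many values suffice. For skewed relations, we show that one stratified sampling scheme matches every such scheme, on any families of relations closed under renaming values and deleting tuples, up to polylogarithmic factors in the size and in the sanity bound. For two relations with bounded self-join sizes and constant error, we determine the optimal size up to the word length.

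The proofs rest on a lower bound for simultaneous messages in which the information losses of the $k$ players multiply. It also shows that the classical private-coin complexity of the $k$-party Gap-Parity problem is $\Theta(n^{1-1/k})$. The earlier lower bound for this problem had exponent $1-2/k$.

## 1 Introduction

The *join size* of relations $R_1,\dots,R_k$ on a common attribute with domain $\{1,\dots,t\}$ is
$$J=\sum_v f_1(v)\cdots f_k(v),$$
where $f_j(v)$ is the frequency of $v$ in $R_j$. Query optimizers need estimates of $J$ for many combinations of relations. Alon, Gibbons, Matias, and Szegedy [AGMS02] therefore proposed keeping one *signature* per relation and estimating $J$ from the signatures alone. They compared two schemes for pairs of relations with $n$ tuples, self-join sizes at most $C$, and join size at least $B$. For constant relative error, a random sample uses $O(n^2/B)$ words, and a tug-of-war signature uses $O(C^2/B^2)$ words.

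The two schemes make different demands. Samples can be drawn by parties who have never communicated. Tug-of-war signatures can be combined only if they were built from the same random seed, and the data must not depend on that seed. It is natural to ask what can be achieved without it.

Call a scheme *independent* if the $k$ signatures are computed with mutually independent coins. The signature maps and the estimator are otherwise arbitrary. In particular, they may use any fixed hash function or code. A scheme is *$(\epsilon,B)$-accurate* on a class of inputs if, on each of them, its error is at most $\epsilon\max(J,B)$ with probability at least $2/3$. The positive integer $B$ is the *sanity bound*. Throughout, $k\ge2$ is fixed, and hidden constants may depend on it.

The obvious independent schemes sample values.

**Fact 1.1** *Suppose that $R_j$ keeps each of its values $v$, together with its frequency, with probability $p_j(v)>0$. Suppose that the decisions are pairwise independent within a relation and independent across relations. Let $\hat J$ be the sum of $\prod_j f_j(v)/p_j(v)$ over the values kept by all $k$ relations. Then $\mathrm E\hat J=J$ and, summing over the values common to all the relations,*
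$$\mathrm{Var}\,\hat J=\sum_v\prod_j f_j(v)^2\left(\frac1{\prod_jp_j(v)}-1\right).$$

**Proof.** The event that every relation keeps $v$ has probability $\prod_jp_j(v)$, and these events are pairwise independent. ∎

We state sample sizes in expectation. Our sampling schemes fail with probability at most $1/5$, so each sample can be capped at $10k$ times its expected size without losing accuracy.

**Duplicate-free relations.** Our main result is that the product of the sampling rates in Fact 1.1 governs *every* independent scheme. A signature of $s_j$ bits for a set of $a_j$ values is, in the worst case, no better than a sample taken at rate $O(s_j/a_j)$. Theorem 3.2 proves this for all relation sizes and signature lengths, whenever the error is a small fraction of the bound on the join size. For $B\le n$ and small $\epsilon$, the optimal size is therefore $n/(1+\epsilon^2B)^{1/k}$, up to the word length. With a shared hash function, $O(n/(1+\epsilon^2B))$ values suffice for every $k$. For example, a three-way join with $B=n/2$ and small constant error needs $O(1)$ values with a shared hash function and $\Omega(n^{2/3})$ bits without one.

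**Skewed relations.** We next allow any restriction on each relation that is preserved by renaming values and deleting tuples, such as bounds on frequency moments. Suppose that, for a small $\epsilon$, some independent scheme with $s$ bits is $(\epsilon,B)$-accurate under the restriction. Then a stratified sample of $O(s\log n)$ values is $(\epsilon,O(B\log^kn))$-accurate (Theorem 4.2). In the two-relation setting of [AGMS02], with small constant error, the optimal size up to the word length is
$$\min\left\{n,\ \frac n{\sqrt B}+\min\left(\frac{n\sqrt C}B,\frac{C^2}{B^2}\right)\right\}$$
for $n\le C\le n^2$ and $B\le C$ (Theorem 4.3). A shared hash function removes just the term $n/\sqrt B$.

**Simultaneous messages.** An independent scheme is a private-coin simultaneous message protocol. No fixed input distribution can separate private from public coins, since against a fixed distribution the coins can be fixed. We construct the hard distribution from the protocol, in three steps.

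1. For each player we find a distribution of nearly full entropy on which the message retains only a small fraction of any correlation with the input.
2. We show that these fractions multiply if every $k-1$ of the inputs are independent.
3. We couple the $k$ distributions so that every $k-1$ inputs remain independent, while the join size shifts.

The same argument shows that Gap-Parity on $n$-bit inputs, with $r\le\log_2n$ shared random bits, has complexity $\Theta((n/2^r)^{1-1/k})$ (Theorem 2.6).

**Related work.** The $\Omega(n^2/B)$ lower bound of [AGMS02] uses a relation concentrated on very few values, and does not distinguish private from shared coins. Pagh, Stöckel, and Woodruff [PSW14] proved an $\Omega(n/(\epsilon^2B))$ bound for intersections of two sets, which Huang et al. [HYPM19] applied to joins of samples. It too holds with shared coins. Samples coordinated by a shared hash function are studied in [EN06, VMZC15, DFM+24].

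For two players with private coins, equality has complexity $\Theta(\sqrt n)$ [Amb96, NS96, BK97]. Fischer, Oshman, and Zwick [FOZ16] extended the square-root lower bound to $k$ players. Gavinsky, Ito, and Wang [GIW13] introduced Gap-Parity (we use different constants in the promise) and proved a lower bound of $\Omega(n^{1-2/k})$, even for quantum messages. For a relational problem, Montealegre, Rapaport, and Valenzuela [MRV26] proved quantum lower bounds of $\Omega(n^{1-1/k})$ for unambiguous protocols and $\Omega(n^{(k-1)/(k+1)})$ for bounded error. We treat classical messages only, and obtain the optimal exponent for a decision problem with bounded error.

Several of our tools have precedents. Bottesch, Gavinsky, and Klauck [BGK15] reproved the equality bound by finding a high-entropy distribution, depending on the protocol, on which the two messages are nearly independent. Lemma 2.1 strengthens that step. It uses the connection between strong data processing inequalities and convex envelopes [AG76, AGKN13]. Such inequalities are applied to the *source* of the inputs in [BGM+16, HLPS19]; here they are arranged to hold for the *messages*. Coupling one coordinate at a time, with Pinsker's inequality controlling the cost, follows Marton [Mar86].

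**Outline.** Section 2 proves the communication lower bounds. Section 3 applies them to duplicate-free relations, and Section 4 to skewed relations. Section 5 lists what remains open.

## 2 Lower Bounds for Simultaneous Messages

In a *protocol*, player $j$ sends a message $M_j$ of $s_j\ge1$ bits to a referee. The message depends on the player's input, on private coins, and on a uniform $r$-bit string $\rho$ known to everyone. The protocol is *private-coin* if $r=0$.

Mutual information $I$ and divergence $\mathrm{KL}$ are measured in nats, and their arguments take finitely many values. We use two forms of Pinsker's inequality. If two distributions differ by $\alpha$ on some event, their divergence is at least $2\alpha^2$. If two distributions on $\{\pm1\}$ have means $b$ and $b'$, their divergence is at least $(b-b')^2/2$.

We study the following *sunflower problem*, with parameters $1\le m\le\min_ja_j$. Let $N=m+\sum_j(a_j-m)$. Player $j$ holds a set $U_j\subseteq\{1,\dots,N\}$ of size $a_j$ and a vector $X_j\in\{\pm1\}^{U_j}$. All pairwise intersections of the $U_j$ equal one set $Q$ of size $m$. The referee must estimate
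$$\Gamma=\sum_{v\in Q}\prod_{j=1}^kX_{j,v}.$$

### 2.1 Choosing a distribution for one player

A channel from $X$ to $M$ is *$\eta$-contracting at $\mu$* if
$$I(V;M)\le\eta\,I(V;X)$$
whenever $X\sim\mu$, the variable $V$ is jointly distributed with $X$, and the channel's coins are independent of $(V,X)$.

**Lemma 2.1** *Consider a channel on $\{\pm1\}^a$ with $I(X;M)\le s$ for every input distribution, and let $0<\eta\le1$. There is a distribution $\mu$ such that*

*(a) $\mathrm{KL}(\mu\,\|\,\mathrm{unif})\le2s/\eta$;*

*(b) the channel is $\eta$-contracting at $\mu$;*

*(c) if $X\sim\mu$, then $\mathrm E\|\mathrm E[X|V]-\mathrm EX\|^2\le4I(V;X)$ for every $V$.*

*If $\eta=1$, then $\mu$ may be taken to be uniform.*

**Proof.** Let $\mu$ minimize the continuous function
$$\Psi(\nu)=\mathrm{KL}(\nu\,\|\,\mathrm{unif})-\tfrac14\|\mathrm E_\nu X\|^2+\tfrac1\eta I_\nu(X;M)$$
over all distributions $\nu$ on $\{\pm1\}^a$. By Pinsker's inequality and subadditivity of entropy, $\|\mathrm E_\nu X\|^2\le2\,\mathrm{KL}(\nu\|\mathrm{unif})$. Hence
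$$\tfrac12\mathrm{KL}(\mu\|\mathrm{unif})\le\Psi(\mu)\le\Psi(\mathrm{unif})\le s/\eta,$$
which is (a).

Now let $X\sim\mu$, let $V$ be arbitrary, and generate $M$ from $X$ with fresh coins. Write $\mu_V$ for the law of $X$ given $V$. When $\mu$ is replaced by $\mu_V$ and we average over $V$:

- the divergence increases by $I(V;X)$;
- the squared norm of the mean increases by $\mathrm E\|\mathrm E[X|V]-\mathrm EX\|^2$;
- the information becomes $I(X;M|V)=I(X;M)-I(V;M)$.

By minimality,
$$0\le\mathrm E\Psi(\mu_V)-\Psi(\mu)=I(V;X)-\tfrac14\mathrm E\|\mathrm E[X|V]-\mathrm EX\|^2-\tfrac1\eta I(V;M).$$
This gives (b) and (c).

For a constant channel we can take $s=0$, and (a) forces $\mu$ to be uniform. So the uniform distribution satisfies (c). It satisfies (b) with $\eta=1$ for every channel, by data processing. ∎

### 2.2 Contractions multiply

For $Y=(Y_1,\dots,Y_k)$, let $T(Y)$ be the divergence of its law from the product of its marginals. Let $Y_{-j}$ denote $Y$ with $Y_j$ omitted. If every $k-1$ of the components are independent, then
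$$T(Y)=I(Y_j;Y_{-j})\quad\text{for every }j.\tag{1}$$

**Lemma 2.2** *Suppose that every $k-1$ of $X_1,\dots,X_k$ are independent, and that the channel $X_j\mapsto(\rho,M_j)$ is $\eta_j$-contracting at the law of $X_j$. Then the law of $(\rho,M_1,\dots,M_k)$ has divergence at most*
$$2^{r(k-1)}\,\eta_1\cdots\eta_k\,T(X)$$
*from its law under fully independent inputs with the same marginals.*

**Proof.** First let $r=0$. Replace $X_1,\dots,X_k$ by $M_1,\dots,M_k$, one at a time. The coins are independent, so every $k-1$ components remain independent throughout. At step $j$, let $V$ be the tuple of the other current components. By (1), the step changes $T$ from $I(V;X_j)$ to $I(V;M_j)\le\eta_jI(V;X_j)$.

For general $r$, let $M_j^z$ be the message when $\rho=z$. The hypothesis says that $\mathrm E_zI(V;M_j^z)\le\eta_jI(V;X_j)$ for every $V$. Hence each channel $X_j\mapsto M_j^z$ is $2^r\eta_j$-contracting. Using this in steps $2,\dots,k$ and the averaged inequality in step 1, we find that the divergence is
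$$\mathrm E_zT(M_1^z,\dots,M_k^z)\le\prod_{j\ge2}(2^r\eta_j)\cdot\mathrm E_zI(M_1^z;X_{-1})\le2^{r(k-1)}\prod_j\eta_j\cdot T(X).\qquad∎$$

### 2.3 Coupling the inputs

Fix a protocol on the inputs of the sunflower problem, and set
$$\gamma=6^{-k}/100,\qquad L=4k/\gamma^2,\qquad\eta_j=\min(1,Ls_j/a_j).$$
For each $j$ and each possible $U_j$, apply Lemma 2.1 to the channel $X_j\mapsto(\rho,M_j)$ with parameters $s_j$ and $\eta_j$. Take the uniform distribution if $\eta_j=1$. The resulting distribution $\mu_j$ depends only on $U_j$, and has divergence at most $2a_j/L$ from uniform.

For $X_j\sim\mu_j$, let $X_{j,<v}$ denote the coordinates before $v$, and put
$$b_{j,v}=\mathrm E[X_{j,v}\mid X_{j,<v}].$$
The chain rule and Pinsker's inequality give $\sum_{v\in U_j}\mathrm Eb_{j,v}^2\le4a_j/L$. In a uniformly random sunflower, $Q$ is a uniform $m$-subset of $U_j$ given $U_j$. By averaging, some sunflower therefore satisfies
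$$\sum_j\sum_{v\in Q}\mathrm Eb_{j,v}^2\le4km/L=\gamma^2m.\tag{2}$$
Fix this sunflower and the corresponding $\mu_1,\dots,\mu_k$.

For $\theta\in[-1,1]$, define a distribution $P_\theta$ on $(X_1,\dots,X_k)$ by generating the coordinates $v=1,\dots,N$ in order. If $v\notin Q$, then $v$ lies in a single $U_j$, and we draw $X_{j,v}$ with mean $b_{j,v}$. If $v\in Q$, we set $(X_{1,v},\dots,X_{k,v})=x$ with probability
$$\prod_j\frac{1+b_{j,v}x_j}2\cdot\left(1+\theta\prod_j\frac{x_j-b_{j,v}}{1+|b_{j,v}|}\right).\tag{3}$$

**Lemma 2.3** *$P_\theta$ is well defined. Under it, $X_j\sim\mu_j$, every $k-1$ of the $X_j$ are independent, and $T(X)\le\theta^2m$. Moreover, $P_0=\mu_1\times\dots\times\mu_k$.*

**Proof.** The expression (3) is nonnegative, because $|x_j-b_{j,v}|\le1+|b_{j,v}|$. Summing it over any one $x_j$ removes the term in $\theta$, so it sums to 1. The same summation shows that, given the entire past, the current bits of any $k-1$ players are independent with means $b_{i,v}$. Each $b_{i,v}$ depends only on the past of player $i$. By induction on $v$, these players' inputs have the product law $\prod_i\mu_i$. When $\theta=0$, this holds for all $k$ players.

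Finally, the divergence of (3) from its version with $\theta=0$ is at most their $\chi^2$-divergence, which is at most $\theta^2$. The chain rule gives $T(X)=\mathrm{KL}(P_\theta\|P_0)\le\theta^2m$. ∎

The $\mu_j$ need not be product distributions, so a correlation introduced at one coordinate could be undone at later ones. The next lemma shows that this effect is small. It is the reason for part (c) of Lemma 2.1.

**Lemma 2.4** *There is a number $\Gamma_0$, with $|\Gamma_0|\le\gamma^2m$, such that for every $\theta$,*
$$\mathrm E_{P_\theta}|\Gamma-\Gamma_0-\theta m|\le6^k\left(\gamma|\theta|m+\sqrt m\right).$$

**Proof.** On the coordinates in $Q$, write $X_j=Z_j+W_j+e_j$, where
$$Z_j=X_j-b_j,\qquad W_j=b_j-e_j,\qquad e_j=\mathrm EX_j=\mathrm Eb_j.$$
These vectors in $\mathbb R^Q$ depend only on player $j$'s input, and their entries lie in $[-2,2]$. By (2),
$$\mathrm E\|W_j\|^2+\|e_j\|^2=\mathrm E\|b_j\|^2\le\gamma^2m.\tag{4}$$

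For any $V$, the inequalities of Jensen and Pinsker give
$$\mathrm E\big(\mathrm E[Z_{j,v}|V]\big)^2\le\mathrm E\big(\mathrm E[X_{j,v}|V,X_{j,<v}]-b_{j,v}\big)^2\le2I(V;X_{j,v}\mid X_{j,<v}).$$
Summing over $v$, we get $\mathrm E\|\mathrm E[Z_j|V]\|^2\le2I(V;X_j)$. Since $W_j=(X_j-e_j)-Z_j$, Lemma 2.1(c) now yields
$$\mathrm E\|\mathrm E[G|V]\|^2\le12\,I(V;X_j)\qquad\text{for }G\in\{Z_j,W_j\}.$$
Let $c\in\mathbb R^Q$ be a function of $X_{-j}$. Let $\tau\in\{\pm1\}$ be the sign of $\langle c,G\rangle$, and take $V=(X_{-j},\tau)$. By (1) and Lemma 2.3, $I(V;X_j)\le\theta^2m+1$. By Cauchy–Schwarz,
$$\mathrm E|\langle c,G\rangle|=\mathrm E\big[\tau\langle c,\mathrm E[G|V]\rangle\big]\le4\left(|\theta|\sqrt m+1\right)\left(\mathrm E\|c\|^2\right)^{1/2}.\tag{5}$$

Now expand $\Gamma=\sum_{v\in Q}\prod_j(Z_{j,v}+W_{j,v}+e_{j,v})$ into $3^k$ sums. Two of them are
$$\Gamma_0=\sum_v\prod_je_{j,v}\qquad\text{and}\qquad\Lambda=\sum_v\prod_jZ_{j,v}.$$
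By (4), $|\Gamma_0|\le\|e_1\|\|e_2\|\le\gamma^2m$.

Each remaining sum has indices $i\ne j$ such that factor $j$ is $Z_j$ or $W_j$, and factor $i$ is $W_i$ or $e_i$. Indeed, if some factor is a $Z$, then another is not. If none is a $Z$, then some factor is a $W$, and any other index serves as $i$. Apply (5) with $G$ equal to factor $j$ and $c$ equal to the coordinatewise product of the others. By (4), $\mathrm E\|c\|^2\le4^{k-2}\gamma^2m$. So each of these $3^k-2$ sums has expected absolute value at most $2^k\gamma(|\theta|m+\sqrt m)$.

It remains to estimate $\Lambda$. By (3), its $v$th term has conditional mean $\theta\prod_j(1-|b_{j,v}|)$ given the past. The term is bounded by $2^k$ in absolute value. Hence $\Lambda$ differs from the sum of the conditional means by a martingale with second moment at most $4^km$. The sum of the conditional means differs from $\theta m$ by at most $|\theta|\sum_j\sum_{v\in Q}|b_{j,v}|$. By (2) and Cauchy–Schwarz, this has expectation at most $\sqrt k\,\gamma|\theta|m$. Thus
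$$\mathrm E|\Lambda-\theta m|\le2^k\sqrt m+\sqrt k\,\gamma|\theta|m.$$
Adding the bounds proves the lemma. ∎

### 2.4 The communication bounds

**Theorem 2.5** *Let $L\sqrt m\le\Delta\le m/L$. If a private-coin protocol for the sunflower problem estimates $\Gamma$ within $\pm\Delta$ with probability at least $2/3$ on every input, then*
$$\prod_{j=1}^k\min\left(1,\frac{Ls_j}{a_j}\right)\ge\frac m{200\Delta^2}.$$

**Proof.** Take $\theta=4\Delta/m\le1$. Then $6^k\gamma\theta m=\Delta/25$ and $6^k\sqrt m\le\Delta/25$. By Lemma 2.4 and Markov's inequality,
$$P_0[\Gamma\ge\Gamma_0+\Delta]\le\tfrac1{25},\qquad P_\theta[\Gamma\le\Gamma_0+3\Delta]\le\tfrac2{25}.$$
So the estimate exceeds $\Gamma_0+2\Delta$ with probability at most $\frac13+\frac1{25}$ under $P_0$, and with probability at least $\frac23-\frac2{25}$ under $P_\theta$. The difference exceeds $1/5$. Pinsker's inequality and Lemmas 2.2 and 2.3 give
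$$\frac2{25}\le\prod_j\eta_j\cdot\theta^2m=\prod_j\eta_j\cdot\frac{16\Delta^2}m.\qquad∎$$

In *Gap-Parity*, each player holds a vector in $\{\pm1\}^n$, so that $a_j=m=n$. It is promised that $|\Gamma|\ge n/2$, and the referee must output the sign of $\Gamma$ with probability at least $2/3$.

**Theorem 2.6** *For fixed $k\ge2$ and $0\le r\le\log_2n$, the least possible length of the longest message in a classical protocol for Gap-Parity with $r$ shared random bits is $\Theta((n/2^r)^{1-1/k})$.*

**Proof.** For the lower bound, we may assume that $n\ge L$ and that all messages have $s$ bits. For $\theta=\pm1$, Lemma 2.4 gives
$$\mathrm E_{P_\theta}|\Gamma-\theta n|\le\gamma^2n+n/100+6^k\sqrt n\le n/50.$$
Thus $\theta\Gamma\ge n/2$ except with probability $1/25$. The probabilities of answering "$+$" under $P_1$ and $P_{-1}$ therefore differ by at least $\frac13-\frac2{25}>\frac14$. One of them differs from the probability under $P_0$ by at least $1/8$. Pinsker's inequality and Lemmas 2.2 and 2.3 give
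$$1/32\le2^{r(k-1)}(Ls/n)^k\,n,$$
which is the claimed bound.

The upper bound is the $k$-dimensional form of the row-and-column protocol of [Amb96]. Let $\ell=\lceil(20n/2^r)^{1/k}\rceil$. Label the cells of $\{0,1\}^r\times\{1,\dots,\ell\}^k$ with the $n$ coordinates, as evenly as possible. Player $j$ picks $i_j\in\{1,\dots,\ell\}$ at random. The player sends $i_j$ and the input bits for the $\ell^{k-1}$ cells that agree with $\rho$ and $i_j$. The referee outputs the product of the $k$ bits for the cell $(\rho,i_1,\dots,i_k)$. The label of this cell is within $1/20$ of uniform in total variation, so the answer is correct with probability at least $\frac34-\frac1{20}$. ∎

No promise problem with constant public-coin cost has a larger private-coin exponent. After reducing the error by repetition, the public string can be drawn from a list of $O(n)$ strings [New91]. Labeling the cells above with these strings gives a private-coin protocol with $O(n^{1-1/k})$-bit messages.

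## 3 Signature Schemes for Duplicate-Free Relations

In this section the joining attribute is a key of each relation, so $J$ is the size of an intersection of $k$ sets.

### 3.1 Analysis of independent samples

**Lemma 3.1** *For duplicate-free relations with at most $n$ tuples, independent samples of $O(n/(1+\epsilon^2B)^{1/k})$ values are $(\epsilon,B)$-accurate. They can be maintained under insertions and deletions.*

**Proof.** Let $p$ be $(1+\epsilon^2B/10)^{-1/k}$, rounded up to a power of two. Each relation selects values with probability $p$, using its own pairwise independent hash function. By Fact 1.1, the variance is at most $J\epsilon^2B/10$, so Chebyshev's inequality bounds the failure probability by $1/10$. An insertion or deletion is applied to the sample if its value is selected, and is ignored otherwise. ∎

### 3.2 Lower bounds on independent schemes

By Fact 1.1, the left side of the inequality below is the variance of sampling at rates $p_j$ when $J=m$.

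**Theorem 3.2** *For each $k\ge2$ there is a constant $K$ with the following property. Let $1\le m\le\min_ja_j$, $t\ge2\sum_ja_j$, and $0<\Delta\le m/K$. Suppose that an independent scheme with signatures of $s_1,\dots,s_k$ bits estimates $J$ within $\pm\Delta$, with probability at least $2/3$, for all duplicate-free relations with $|R_j|\le a_j$ and $J\le m$. Then the rates $p_j=\min(1,Ks_j/a_j)$ satisfy*
$$m\left(\frac1{p_1\cdots p_k}-1\right)\le K\Delta^2.$$

**Proof.** Let $q=2^{k-2}$ and $K=3qL^4$.

Suppose first that $m\le qL^4$. Then $\Delta\le1/3$, so rounding the estimate gives $J$. Let $R_j$ be a uniformly random subset of $\{1,\dots,a_j\}$. By taking all other relations to be $\{i\}$, one can decide from the signature of $R_j$ whether $i\in R_j$, with probability at least $2/3$. By Fano's inequality, the signature carries at least $1/13$ of a bit about each of $a_j$ independent bits. So $s_j\ge a_j/13$, every $p_j$ is 1, and the claim holds.

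Now let $m>qL^4$. Consider the sunflower problem with $a'_j=\lfloor a_j/q\rfloor$ and $m'=\lfloor m/q\rfloor\ge L^4$. As attribute values, use the pairs $(v,y)$ with $1\le v\le N$, $y\in\{\pm1\}^k$, and $\prod_jy_j=1$. There are $2qN\le t$ of them. Player $j$ forms the relation
$$R_j=\{(v,y):v\in U_j,\ y_j=X_{j,v}\},$$
which has $qa'_j\le a_j$ tuples. A pair $(v,y)$ lies in all the relations exactly when $v\in Q$ and $y=(X_{1,v},\dots,X_{k,v})$. Hence $J=(m'+\Gamma)/2\le m$.

The scheme thus estimates $\Gamma$ within $\Delta'=\max(2\Delta,L\sqrt{m'})\le m'/L$. Put $\eta_j=\min(1,Ls_j/a'_j)$, and note that $\eta_j\le p_j$. Theorem 2.5 gives
$$\prod_j\eta_j\ge\frac{m'}{200\Delta'^2}.$$
If $\Delta'=2\Delta$, then $m/\prod_jp_j\le2qm'/\prod_j\eta_j\le1600q\Delta^2\le K\Delta^2$. If $\Delta'=L\sqrt{m'}$, then each $\eta_j$ is at least $1/(200L^2)$. So $s_j/a_j\ge1/(400qL^3)\ge1/K$, and again every $p_j$ is 1. ∎

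Taking $a_j=n$, $m=B$, and $\Delta=\epsilon B$, we conclude:

**Corollary 3.3** *Let $B\le n$, $t\ge2kn$, and $0<\epsilon\le1/K$. Every independent scheme that is $(\epsilon,B)$-accurate on duplicate-free relations with at most $n$ tuples has a signature of $\Omega(n/(1+\epsilon^2B)^{1/k})$ bits.*

This matches Lemma 3.1, except that the lower bound counts bits and the upper bound counts values.

## 4 Signature Schemes for Skewed Relations

In this section, relations have at most $n\ge2$ tuples, and $t\ge2kn$. The signatures we construct are computed from the histogram of the relation. We do not claim that they can be maintained in small space.

Call a relation *$(a,u)$-flat* if it has at most $a$ distinct values, each of frequency exactly $u$.

**Lemma 4.1** *Let $\epsilon\le1/K$ and $a_ju_j\le n$. Suppose that an independent scheme with $s$-bit signatures is $(\epsilon,B)$-accurate whenever each $R_j$ is $(a_j,u_j)$-flat. Put $w=\prod_ju_j$. If $1\le m\le\min_ja_j$ and $mw\ge K\epsilon B$, then*
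$$w^2m\left(\prod_j\max\left(1,\frac{a_j}{Ks}\right)-1\right)\le K\epsilon^2\max(mw,B)^2.$$

**Proof.** Given duplicate-free relations, repeat each tuple of $R_j$ exactly $u_j$ times. This multiplies the join size by $w$. Apply Theorem 3.2 with $\Delta=\epsilon\max(mw,B)/w\le m/K$. ∎

### 4.1 Algorithm stratified-sampling

The algorithm has one parameter, $\sigma$. Each relation does the following with its own coins.

1. Divide the values into strata, one for each power of two $u$, consisting of the values with frequency in $[u,2u)$.
2. In a stratum of $a$ values, keep each value independently with probability $\min(1,\sigma/a)$. Record its frequency and $a$.

The estimator is that of Fact 1.1. The expected sample size is at most $\sigma(1+\log_2n)$.

**Theorem 4.2** *Let $\mathcal F_1,\dots,\mathcal F_k$ be families of relations with at most $n$ tuples, each closed under permuting the domain and deleting tuples. Let $t\ge2kn$ and $0<\epsilon\le1/K$. If some independent scheme with $s$-bit signatures is $(\epsilon,B)$-accurate on $\mathcal F_1\times\dots\times\mathcal F_k$, then stratified-sampling with $\sigma=O(s)$ is $(\epsilon,B')$-accurate on the same inputs, where $B'=O(B\log^kn)$.*

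**Proof.** Put
$$H=(1+\lfloor\log_2n\rfloor)^k,\qquad B'=20\cdot2^kKHB,\qquad\lambda=80\cdot4^kK,\qquad\sigma=\lambda Ks.$$
Fix an input and let $J^*=\max(J,B')$. Group the values common to all the relations according to their $k$ strata. There are at most $H$ groups. Consider a group of $m$ values, whose strata have sizes $a_j$ and frequency ranges $[u_j,2u_j)$. Put $w=\prod_ju_j$. The group's contribution to $J$ lies between $mw$ and $2^kmw$. Call the group *light* if $mw<K\epsilon B$, and *heavy* otherwise.

The light groups contribute at most $2^kKH\epsilon B=\epsilon B'/20$ to $J$. Their contribution to the estimate is nonnegative and unbiased. By Markov's inequality, it is at most $\epsilon B'/2$ with probability at least $9/10$. In that case their total error is at most $\epsilon J^*/2$.

Consider a heavy group. By the closure properties, $\mathcal F_j$ contains every $(a_j,u_j)$-flat relation, so Lemma 4.1 applies. For any $x_1,\dots,x_k\ge0$,
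$$\prod_j\max(1,x_j/\lambda)-1\le\frac1\lambda\Big(\prod_j\max(1,x_j)-1\Big).$$
Indeed, either the left side is zero, or some factor has shrunk by a factor of $\lambda$. Take $x_j=a_j/(Ks)$. By Fact 1.1 and Lemma 4.1, the group's variance is at most
$$4^kw^2m\Big(\prod_j\max(1,a_j/\sigma)-1\Big)\le\frac{4^kK\epsilon^2}\lambda\left((mw)^2+B^2\right).$$
The quantities $mw$ sum to at most $J$. So the heavy groups have total variance at most $\epsilon^2(J^2+HB^2)/80\le(\epsilon J^*)^2/40$. By Chebyshev's inequality, their error exceeds $\epsilon J^*/2$ with probability at most $1/10$. ∎

The competing scheme may be designed for the particular families. Stratified-sampling depends on them only through $\sigma$.

### 4.2 Two relations with bounded self-join sizes

We return to the setting of [AGMS02]. Here no slack in the sanity bound is needed.

**Theorem 4.3** *Let $k=2$, $t\ge4n$, $n\le C\le n^2$, and $1\le B\le C$. Fix a constant $0<\epsilon\le1/(4K)$, and put*
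$$S=\min\left\{n,\ \frac n{\sqrt B}+\min\left(\frac{n\sqrt C}B,\frac{C^2}{B^2}\right)\right\}.$$
*On relations with at most $n$ tuples and self-join size $\sum_vf_j(v)^2\le C$, every $(\epsilon,B)$-accurate independent scheme has a signature of $\Omega(S)$ bits. There is such a scheme that stores $O(S)$ values with their frequencies.*

**Proof.** For the upper bound, if $S=n$, store the whole relation. Otherwise let $\sigma=30S/\epsilon^2$ and sample with probabilities
$$p_j(v)=\min\left(1,\ \sigma\left(\frac{f_j(v)}n+\frac{f_j(v)^2}C\right)\right).$$
The expected sample size is at most $2\sigma$.

Consider the term of the variance that belongs to $v$. If both probabilities are below 1, it is at most $f_1(v)f_2(v)n^2/\sigma^2$. If only $p_1(v)$ is below 1, it is at most
$$\frac{f_1(v)^2f_2(v)^2}{p_1(v)}\le\frac1\sigma\min\left(f_1(v)f_2(v)\,n\sqrt C,\ f_2(v)^2C\right),\tag{6}$$
since $f_2(v)\le\sqrt C$. The case of $p_2(v)$ is symmetric. Therefore
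$$\frac{\mathrm{Var}\,\hat J}{\max(J,B)^2}\le\frac{n^2}{B\sigma^2}+\frac2\sigma\min\left(\frac{n\sqrt C}B,\frac{C^2}{B^2}\right)\le\frac{\epsilon^2}{10},$$
and Chebyshev's inequality applies.

For the lower bound, let both signatures have at most $s$ bits. Suppose that $a_ju_j\le n$, $a_ju_j^2\le C$, $1\le m\le\min(a_1,a_2)$, and $mu_1u_2\ge B/4$. Then Lemma 4.1 gives
$$\max\left(1,\frac{a_1}{Ks}\right)\max\left(1,\frac{a_2}{Ks}\right)\le1+16K\epsilon^2m\le2m.\tag{7}$$
We make two choices of parameters.

First, take $u_1=u_2=u=\max(1,\lfloor B/n\rfloor)$, $a_1=a_2=a=\lfloor n/u\rfloor$, and $m=\min(a,\lceil B/u^2\rceil)$. Then $au^2\le\max(n,B)\le C$ and $mu^2\ge\min(nu/2,B)\ge B/4$. Since $u^2\le B$, we also have $m\le2B/u^2$. By (7),
$$s\ge\frac a{K\sqrt{2m}}\ge\frac n{4K\sqrt B}.$$

Second, take $m=a_2=1$, $u_2=\lfloor\sqrt C\rfloor$, $u_1=\max(1,\lfloor B/\sqrt C\rfloor)$, and $a_1=\lfloor\min(n/u_1,C/u_1^2)\rfloor$. Then $u_1u_2\ge B/4$. Also $a_1\ge1$, because $u_1\le\sqrt C\le n$. By (7),
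$$s\ge\frac{a_1}{2K}\ge\frac1{4K}\min\left(n,\frac{n\sqrt C}B,\frac{C^2}{B^2}\right).$$
Together the two bounds give $s\ge S/(8K)$. ∎

### 4.3 Analytical comparison with shared hashing

We keep the assumptions of Theorem 4.3 and ignore constants and the word length. The size $S$ never exceeds the bound $n^2/B$ obtained in [AGMS02] for uniform samples. It is at most the tug-of-war bound $C^2/B^2$ exactly when $C\ge\sqrt n\,B^{3/4}$. Above this threshold, tug-of-war can be matched with no coordination between the relations. Below it, every independent scheme is larger than tug-of-war.

Suppose now that both relations keep $v$ when $h(v)\le p_j(v)$, for a shared random function $h$ into $[0,1]$, as in [EN06, DFM+24]. Then $\min(p_1(v),p_2(v))$ replaces $p_1(v)p_2(v)$ in the estimator and in its variance. Every term is now covered by (6) or its mirror image, and the term $n/\sqrt B$ disappears from the sample size. The remaining term is still necessary. Its lower bound has $m=1$, so it uses only the Fano argument in Theorem 3.2, which also holds with shared coins. Thus the cost of having no shared hash function is the additive term $n/\sqrt B$.

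## 5 Conclusions

This paper has studied join signatures that are built without common randomness, for joins on one attribute. For duplicate-free relations and small relative error, independent sampling is optimal up to the word length for every fixed number of relations. For skewed relations, stratified sampling is optimal up to polylogarithmic factors in the size and in the sanity bound. Both results follow from the fact that, on suitably chosen inputs, the information losses of arbitrary signatures multiply as sampling rates do.

Several questions remain. We have not closed the gap between bits and words, or removed the slack in the sanity bound in Theorem 4.2. Joins on several attributes, such as chains and cycles, are not covered. Finally, Gap-Parity is a promise problem. We do not know whether a total function with constant public-coin cost, such as testing $x\oplus y\oplus z=0$, can require $\Omega(n^{2/3})$ bits from three players with private coins.
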